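\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The gradient descent akin method for constrained optimization: a short proof of global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Chen, Bletzinger, Gauger and Ye for the gradient descent akin method (GDAM). Along a trajectory of the method, both the objective $f$ and the function $|\nabla f|^2+cf$ are nonincreasing, for a suitable constant $c$. Hence $|\nabla f|$ has a limit, and this limit can only be zero. The proof needs no change of time, no Barb\u{a}lat-type lemma and no invariance principle, and it treats finite and infinite existence times together. We also derive the accompanying time and error bounds at the constraint boundary.
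\end{abstract}

\noindent\textbf{AMS classification:} 65K05; 90C30; 34D05

\section{Introduction}

This paper simplifies the convergence theory of a first-order method for the inequality constrained problem
\begin{equation}
\tag{SCOP}
\begin{split}
&\textnormal{minimize}~~~ f(x),\\
&\textnormal{subject to}~~ g(x)\le 0,
\end{split}
\end{equation}
with $f,g:\mathbb{R}^n\to\mathbb{R}$. In continuous time, the gradient descent akin method of Chen, Bletzinger, Gauger and Ye \cite{CBGY} is the system
\begin{equation}
\tag{DS}\label{eq:ds}
\dot x=\mathbf{s}_\zeta(x):=-\frac{\nabla f(x)}{|\nabla f(x)|}-\zeta\frac{\nabla g(x)}{|\nabla g(x)|},\qquad \zeta\in[0,1),
\end{equation}
where $|\cdot|$ is the Euclidean norm. Their main theorem \cite[Theorem~5.7]{CBGY} assumes that $f,g\in C^2$, that $f$ is coercive, and that $\nabla g$ never vanishes. It states that a trajectory converges to a connected set of critical points of $f$, and to a single point when the critical points are isolated. A second theorem \cite[Theorem~5.12]{CBGY} bounds the KKT residual at the point where the trajectory meets the constraint boundary.

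The difficulty in the main theorem is that $\mathbf{s}_\zeta$ is undefined at the points to which the trajectory should converge, and that these points may be reached in finite time.

\subsection{Main contributions}

\begin{itemize}
\item[1.] We prove the main theorem at full strength by writing $|\nabla f(x(t))|^2$ as a difference of two bounded monotone functions (Theorem~\ref{thm:main}). From the theory of differential equations we use only existence and continuation of solutions.
\item[2.] From the single lemma used in that proof, we obtain the existence of the boundary point and the bound on the time to reach it. The residual bound then follows as in \cite{CBGY} (Theorem~\ref{thm:kkt}).
\end{itemize}
No result of \cite{CBGY} is assumed.

\subsection{Organization of paper}

Section~\ref{sec:related} compares the proof with earlier arguments, and section~\ref{sec:example} explains its idea on an example. All proofs are in section~\ref{sec:global}, which can be read independently of those two sections. Section~\ref{sec:discussion} is a brief discussion.

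\section{Related works}
\label{sec:related}

\subsection{Gradient descent akin method}

The convergence theorem appears in the preprint of Chen, Chen and Bletzinger \cite[Theorem~2]{CCB}, and the same argument is given in more detail in \cite{CBGY}. It has five steps:
\begin{itemize}
\item[(i)] pass to the rescaled system $dy/d\tau=|\nabla f(y)|\,\mathbf{s}_\zeta(y)$ and show that its solution exists for all $\tau\ge0$;
\item[(ii)] show that $\int_0^\infty|\nabla f(y)|^2\,d\tau$ is finite;
\item[(iii)] show that $|\nabla f(y)|$ is Lipschitz in $\tau$;
\item[(iv)] deduce $\nabla f(y)\to0$ by contradiction, summing over infinitely many short time intervals;
\item[(v)] transfer the conclusion to \eqref{eq:ds}.
\end{itemize}
Step (iv) is the usual proof of Barb\u{a}lat's lemma \cite{Barbalat}. We keep from these works the formulas for the derivatives of $f$ and $g$ along the trajectory, and the use of a Hessian bound on a sublevel set. One differential inequality takes the place of steps (ii)--(iv). It is valid on any time interval, so steps (i) and (v) are not needed.

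\subsection{Dynamical systems approaches}

The shortest alternative that we know is to adapt the proof of LaSalle's invariance principle \cite{LaSalle}. If a cluster point $p$ of the trajectory were not critical, then $f$ would decrease strictly along a second solution started at $p$. Solutions started near $p$ would follow that one, which would force $f(x(t))$ below its own limit. This argument rests on uniqueness of solutions and on the theorem that the flow is continuous and has an open domain, which is proved through Gronwall's inequality \cite[Sections~2.2--2.5]{Perko}. The proof below applies the chain rule along one solution and uses none of these results.

\subsection{Barb\u{a}lat-type lemmas and potential functions}

Differentiating a power of a function to control its behavior at infinity is a known device in the literature on Barb\u{a}lat's lemma; see Tao \cite{Tao} and Farkas and Wegner \cite[Lemma~6]{FW}. So is the strategy of first showing that a limit exists and then identifying it \cite[Remark~3]{Sun}. These are the ideas closest to ours. The lemmas in question concern $[0,\infty)$, so applying them to \eqref{eq:ds} calls for a change of time or a separate treatment of finite existence times.

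Potentials that combine $f$ with $|\nabla f|^2$ are also known. Taylor and Bach \cite{TB} and Diakonikolas and Wang \cite{DW} use them for gradient descent on convex functions. Our observation is that such a potential, with a constant weight and without convexity, is monotone along \eqref{eq:ds} in its original time, and that this suffices for the theorem.

\section{Illustrative example and intuition}
\label{sec:example}

Let $n=1$, $f(x)=\frac14(x^2-1)^2$, $g(x)=x-2$ and $0<x_0<1/\sqrt3$. The trajectory is $x(t)=x_0+(1-\zeta)t$. It ends at the critical point $1$ at the finite time $(1-x_0)/(1-\zeta)$. On the way, $|f'(x)|=x-x^3$ first rises and then falls. Thus we can rely neither on an infinite time interval nor on monotonicity of the gradient norm.

However, the speed of \eqref{eq:ds} is bounded, so $|\nabla f|^2$ rises at a rate at most proportional to $|\nabla f|$. The objective falls at a rate at least proportional to $|\nabla f|$. Adding a large multiple of $f$ to $|\nabla f|^2$ therefore restores monotonicity.

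\section{Global convergence}
\label{sec:global}

\subsection{Assumptions and basic results}

Write $\Omega=\{y: g(y)\le0\}$. We label the assumptions as in \cite{CBGY}:
\begin{itemize}
\item[(A1)] $f(y)\to+\infty$ as $|y|\to\infty$;
\item[(A2)] $\nabla f$ has no zero in $\Omega$;
\item[(A3)] $\nabla g$ has no zero in $\Omega$;
\item[(A4)] $f,g\in C^2(\mathbb{R}^n)$.
\end{itemize}
Throughout, (A1) and (A4) hold and $\zeta\in[0,1)$. The field $\mathbf{s}_\zeta$ is $C^1$ on the open set
\[
E=\{y:\nabla f(y)\ne0,\ \nabla g(y)\neq0\}.
\]
For $x_0\in E$, let $x:[0,T)\to E$ be the maximal solution of \eqref{eq:ds} with $x(0)=x_0$, where $0<T\le\infty$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}
\label{eq:basic}
|\dot x|\le2,\qquad
\frac{d}{dt}f(x)=\langle\nabla f(x),\mathbf{s}_\zeta(x)\rangle\le-(1-\zeta)|\nabla f(x)|.
\end{equation}
Hence the trajectory stays in $B=\{y:f(y)\le f(x_0)\}$. By (A1), the set $B$ is compact and $f$ attains its minimum.

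\begin{lemma}[Escape from compact sets]
\label{lem:escape}
Let $K\subset E$ be compact, with $x_0\in K$. If $x([0,t])\subset K$, then
\begin{equation}
\label{eq:time}
t\le\frac{f(x_0)-\min f}{(1-\zeta)\min_K|\nabla f|}.
\end{equation}
Moreover, $K$ does not contain the whole trajectory.
\end{lemma}

\begin{proof}
Integrating the second inequality of \eqref{eq:basic} gives \eqref{eq:time}. If $K$ contained the whole trajectory, then $T$ would be finite by \eqref{eq:time}. Since $|\dot x|\le 2$, the limit of $x(t)$ as $t\to T^-$ would exist, and it would lie in $K\subset E$. A local solution started there would extend $x$ beyond $T$, contrary to maximality.
\end{proof}

\subsection{Global convergence to critical points of the objective}

The following is \cite[Theorem~5.7]{CBGY}. Its hypothesis on $\nabla g$ includes (A3), and $x_0$ need not be feasible.

\begin{theorem}
\label{thm:main}
Assume (A1), (A4) and $\nabla g\neq0$ on $\mathbb{R}^n$. Let $\zeta\in[0,1)$ and $x_0\in E$. Then there is a nonempty, compact and connected set $\omega$ of critical points of $f$ such that
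\[
\nabla f(x(t))\to0\quad\text{and}\quad \operatorname{dist}(x(t),\omega)\to0\qquad\text{as } t\to T^-.
\]
If the critical points of $f$ are isolated, then $x(t)$ converges to one of them.
\end{theorem}

\begin{proof}
Let $L$ be the maximum on $B$ of the operator norm of $\nabla^2f$, and put $c=4L/(1-\zeta)$. By \eqref{eq:basic},
\begin{equation}
\label{eq:key}
\frac{d}{dt}|\nabla f(x)|^2
=2\langle\nabla f(x),\nabla^2f(x)\,\dot x\rangle
\le4L|\nabla f(x)|
\le-c\,\frac{d}{dt}f(x).
\end{equation}
Thus $|\nabla f|^2+cf$ and $cf$ are both nonincreasing along the trajectory. They are bounded below, so their difference $|\nabla f(x(t))|^2$ has a limit as $t\to T^-$. If this limit were positive, the positive continuous function $|\nabla f(x(t))|$ would have a lower bound $b>0$ on $[0,T)$. The trajectory would then lie in the compact set $\{y\in B:|\nabla f(y)|\ge b\}\subset E$, which Lemma~\ref{lem:escape} excludes. Hence $\nabla f(x(t))\to0$.

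The rest is the standard topology of a bounded curve, which we include for completeness. The closures $K_t$ of the tails $x([t,T))$ are nested, nonempty, compact and connected. Their intersection $\omega$ is nonempty and compact, and $\nabla f=0$ on $\omega$ by continuity. Every open set $U\supset\omega$ contains some $K_t$, since otherwise the nested compact sets $K_t\setminus U$ would have a common point. This shows that $\operatorname{dist}(x(t),\omega)\to0$. It also shows that $\omega$ is connected: if $\omega$ split into two disjoint nonempty compact sets, disjoint open neighborhoods of them would disconnect some $K_t$. Finally, a nonempty connected set of isolated points is a single point.
\end{proof}

The next two remarks are by-products and are not used elsewhere.

\begin{remark}[A pointwise bound]
The estimate in \eqref{eq:key} also bounds $-\frac{d}{dt}|\nabla f(x)|^2$. So $cf-|\nabla f|^2$ is nonincreasing along the trajectory too. Its limit is $cf_\infty$, where $f_\infty=\lim_{t\to T^-}f(x(t))$. Therefore
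\[
|\nabla f(x(t))|^2\le\frac{4L}{1-\zeta}\bigl(f(x(t))-f_\infty\bigr),\qquad 0\le t<T.
\]
\end{remark}

\begin{remark}[Less smoothness]
Theorem~\ref{thm:main} holds for every maximal solution when $f$ and $g$ are only $C^1$. In Lemma~\ref{lem:escape}, the local solution then comes from Peano's existence theorem for continuous fields. In the proof of the theorem, replace $|\nabla f|$ by its classical Lipschitz envelope
\[
\varphi(y)=\inf_{z\in\mathbb{R}^n}\bigl(|\nabla f(z)|+|y-z|\bigr).
\]
This function is $1$-Lipschitz, satisfies $0\le\varphi\le|\nabla f|$, and vanishes exactly at the critical points of $f$. So $\varphi(x(t))^2$ is locally Lipschitz, with derivative at most $4|\nabla f(x(t))|$ almost everywhere. The same argument with $c=4/(1-\zeta)$ gives $\varphi(x(t))\to0$. All cluster points of the bounded trajectory are thus critical, and the conclusions follow as before.
\end{remark}

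\subsection{Approximate KKT solutions at the constraint boundary}

\begin{definition}[Solution point and error]
\label{def:sol}
For $x_0\in\Omega\cap E$, let
\[
t^\sharp=\inf\{t\in(0,T):g(x(t))\ge0\}.
\]
When this set is nonempty, the solution point and its error are
\[
x^\sharp=x(t^\sharp),\qquad
\epsilon(x^\sharp)=\left|\frac{\nabla f(x^\sharp)}{|\nabla f(x^\sharp)|}+\frac{\nabla g(x^\sharp)}{|\nabla g(x^\sharp)|}\right|.
\]
\end{definition}

If $g(x_0)<0$, then $x^\sharp$ is the first boundary point of the trajectory, as in \cite{CBGY}. The next statement combines Lemmas~5.9 and~5.10 and Theorem~5.12 of that paper. The computation that ends its proof is taken from there.

\begin{theorem}
\label{thm:kkt}
Assume (A1)--(A4), and let $\zeta\in[0,1)$ and $x_0\in\Omega$. Then the trajectory leaves $\Omega$, and
\[
g(x^\sharp)=0,\qquad t^\sharp\le\frac{C}{1-\zeta},\qquad \epsilon(x^\sharp)\le\sqrt{2(1-\zeta)},
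\]
where $C$ does not depend on $\zeta$.
\end{theorem}

\begin{proof}
By (A2) and (A3), $K=B\cap\Omega$ is a compact subset of $E$, and it does not depend on $\zeta$. The trajectory leaves $K$ by Lemma~\ref{lem:escape} but stays in $B$, so it leaves $\Omega$. Thus $x^\sharp$ is defined. By continuity, $g(x^\sharp)=0$ and $x([0,t^\sharp])\subset K$. The bound on $t^\sharp$ is now \eqref{eq:time}.

The derivative of $g(x(t))$ at $t^\sharp$ is nonnegative. Indeed, if $t^\sharp>0$, then $g(x(t))\le0$ for $t<t^\sharp$. If $t^\sharp=0$, then $g(x(t))\ge0$ for arbitrarily small $t>0$. With $\theta$ the angle between $\nabla f(x^\sharp)$ and $\nabla g(x^\sharp)$, this derivative equals $-|\nabla g(x^\sharp)|(\cos\theta+\zeta)$. Hence $\cos\theta\le-\zeta$, and
\[
\epsilon(x^\sharp)^2=2+2\cos\theta\le2(1-\zeta).\qedhere
\]
\end{proof}

\begin{remark}
If the trajectory starts on the boundary and moves into $\{g<0\}$, Definition~\ref{def:sol} selects its first return. Such a convention is necessary. For $f(y)=\frac12|y|^2$ and $g(y)=10-y_2$ on $\mathbb{R}^2$, the boundary point $x_0=(10,10)$ has $\cos\theta=-1/\sqrt2$. So $x_0$ itself violates the error bound when $\zeta>1/\sqrt2$.
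\end{remark}

\section{Discussion}
\label{sec:discussion}

The global convergence of GDAM follows from the two estimates in \eqref{eq:basic}: the speed is bounded, and the objective falls at a rate of at least $(1-\zeta)|\nabla f|$. In the proof of Theorem~\ref{thm:main}, the constraint term acts only as a continuous perturbation of norm less than one. Its direction matters only for the residual bound in Theorem~\ref{thm:kkt}. As in \cite{CBGY}, the results concern the continuous-time trajectory, and they make no assertion about the discrete algorithms.

\end{document}
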